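# The Breakdown Point of the Dynamic Adversarial BTL Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Dynamic Adversarial Bradley-Terry-Luce (BTL) model of [Oik22], $n$ items are compared along $T$ Erdős-Rényi graphs of mean degree $d$ and similarity coefficient $\alpha$. An adversary corrupts a fraction $\gamma$ of the edges at every vertex at every time. For one graph the weights are identifiable only up to $\gamma=1/4$, and the known guarantee for several graphs deteriorates as $T$ grows. We ask whether time really works for the adversary, and show that it works for the learner.

For $1/4<\gamma<1/2$, identifiability has a threshold at
$$1+(1-\alpha)(T-1)=e^{(I(\gamma)+o(1))d},\qquad I(\gamma)=1-\tfrac12(2\gamma)^{-2\gamma}(1-2\gamma)^{-(1-2\gamma)}.$$
As the horizon grows, the breakdown point rises continuously from $1/4$ to $1/2$, stays there, and then jumps to $1$. Above the threshold we give a nearly linear time algorithm. For $d\ge2\log n$, constant weights and $L$ comparisons per edge, its entrywise error is $O(L^{-1/2})$. Below the threshold, for the same degrees, every estimator has constant error, even for bounded weights fixed before the graphs are drawn. The same exponent governs the optimal error for drifting weights.

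**Keywords.** BTL Model, Adversarial Corruption, Breakdown Point, Dynamic Random Graphs, Minimax Lower Bounds

# 1 Introduction

## 1.1 Problem Formulation and Related Work

In the BTL model ([BT52]), item $u$ beats item $v$ with probability $w_u/(w_u+w_v)$. The task is to estimate the weights from comparisons made along the edges of a graph.

**Dynamic BTL.** In [KT21] the weights drift and a new graph is seen at each time. In [Oik22] these graphs are also allowed to be positively correlated.

**Adversarial BTL.** In [Aga+20] an adversary inserts, deletes or alters a fraction $\gamma$ of the edges at each vertex of a single graph. Other works consider Byzantine voters ([DRA22]), adversaries that only affect the sampling ([Yan+24], [LMS26]), and certificates against a total number of false records ([KH26]).

**Dynamic Adversarial BTL.** The two settings are combined in [Oik22], where the adversary receives a fresh budget at each time. The analysis there passes to the union graph, and the corruption rates add up. This suggests the following question.

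> If the adversary may corrupt a fraction $\gamma$ at every vertex at every time, how does the largest tolerable $\gamma$ depend on the horizon and on the correlation?

The union graph is the wrong object for this question. To keep a false ranking plausible, the adversary must sustain it at every vertex at every time. Occasionally a vertex has such a lopsided neighborhood that its budget at that time is too small. Forming the union erases these moments.

## 1.2 Our Contributions

1. We determine the limiting breakdown point as a function of the degree, the horizon and the correlation (Theorem 3.2 and Corollary 3.3).
2. We give a nearly linear time algorithm that attains the threshold for every $\gamma\in(1/4,1/2)$ and tolerates sampling noise and drift (Theorem 4.1).
3. We prove a matching minimax lower bound (Theorem 5.1). It rests on a coupling of two weight vectors, each independent of the graphs, whose difference is adapted to all the graphs at once.

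## 1.3 Organization

Section 2 collects the probabilistic tools. Sections 3, 4 and 5 prove the three results in turn. The coupling is constructed in Appendix A.

**Notation.** We write $d=np$ and assume throughout that
$$p\to0,\qquad d/\log\log n\to\infty.$$
The parameters $p,\alpha,T,L,M$ may depend on $n$, while $\gamma,\varepsilon,b$ are fixed. Constants depend only on the latter. "Whp" means with probability $1-o(1)$, and inequalities are asserted for large $n$. For $\mathbf x\in\mathbb R^n$ let $\operatorname{osc}(\mathbf x)=\max_u x_u-\min_u x_u$.

# 2 Mathematical Tools

## 2.1 Concentration Inequalities

Besides the inequalities of Markov and Hoeffding, we use the following Chernoff bound. If $Z$ is a sum of independent Bernoulli variables and $\mathbb EZ\le\mu$, then
$$\mathbb P[Z\ge x]\le(e\mu/x)^x,\qquad x>0.\tag{2.1}$$

**Definition 2.1.** For $\gamma\in[1/4,1)$ let
$$I(\gamma)=1-\inf_{\lambda\ge0}e^{-(4\gamma-1)\lambda}\cosh\lambda.$$

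The infimum is attained at $e^{2\lambda}=2\gamma/(1-2\gamma)$ if $\gamma<1/2$, and is approached as $\lambda\to\infty$ otherwise. Thus, with $0^0=1$,
$$I(\gamma)=\begin{cases}1-\frac12(2\gamma)^{-2\gamma}(1-2\gamma)^{-(1-2\gamma)}&\text{if }1/4\le\gamma\le1/2,\\ 1&\text{if }1/2<\gamma<1.\end{cases}\tag{2.2}$$
On $[1/4,1/2]$ the function $I$ is continuous and strictly increasing from $0$ to $1/2$. We write $I$ for $I(\gamma)$ when $\gamma$ is clear.

## 2.2 Positively Correlated Erdős-Rényi Graphs

We use the stationary case of [Oik22, Definition 2.4.1]. Let $\alpha\in[0,1)$ and $G_1^*\sim\mathcal G(n,p)$. At each step, each pair independently keeps its state with probability $\alpha$, and is otherwise resampled as a Bernoulli$(p)$ variable. Let $N_t(u)$ be the neighborhood of $u$ in $G_t^*$, and let $D_t(u)=|N_t(u)|$. The *effective horizon* is
$$\tau=1+(1-\alpha)(T-1).$$

**Lemma 2.2.**

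1. *The probability that $r$ given pairs are simultaneously present at some time is at most $r\tau p^r$.*
2. $\mathbb P[N_{t-1}(u)\ne N_t(u)\mid N_t(u)]\le(1-\alpha)(D_t(u)+d)$.
3. *Take $N+1$ times spaced $g=\lceil3\log n/(1-\alpha)\rceil$ apart, and condition on which pairs are resampled at which steps. Whp, at least $N/2$ of the corresponding graphs are conditionally independent copies of $\mathcal G(n,p)$.*

*Proof.* (1) The pairs are all present at time $1$ with probability $p^r$. They are all present at time $t$, but not all at time $t-1$, with probability at most $r(1-\alpha)p^r$.

(2) The chain is reversible. In one step an edge disappears with probability at most $1-\alpha$, and a non-edge appears with probability $(1-\alpha)p$.

(3) Call a gap between successive chosen times *fresh* if every pair is resampled during it. A gap fails to be fresh with probability at most $n^2\alpha^g\le1/n$. By Markov's inequality, whp at least half of the gaps are fresh. Take the graphs at their right ends. ∎

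# 3 The Breakdown Point

## 3.1 Problem Setup

**Preference Scores.** We work with $\theta_u(t)=\log w_u(t)$. For $b>1$ and $M\ge0$, let $\Theta(b,M)$ be the set of trajectories with
$$\operatorname{osc}(\boldsymbol\theta(t))\le\log b,\qquad\operatorname{osc}(\boldsymbol\theta(t)-\boldsymbol\theta(t'))\le M|t-t'|.$$
Up to a factor depending on $b$, the second condition is [Oik22, Assumption 6.1.1].

**Pairwise Comparisons.** Each edge $uv$ of $G_t^*$ receives $L$ BTL comparisons at time $t$, all independent given the graphs. Its *label* $z_{uv}(t)=-z_{vu}(t)\in[-\infty,\infty]$ is the logit of the fraction won by $u$. The case $L=\infty$ means $z_{uv}(t)=\theta_u(t)-\theta_v(t)$.

**Adversary.** The adversary sees all weights, graphs and labels. In a *$\gamma$-attack* it deletes, inserts or relabels edges, touching at most $\gamma D_t(u)$ pairs at each vertex $u$ at each time $t$.

Suppose that $u$ has reported degree $m$ at time $t$, after $j$ deletions. Then
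$$\#\{\text{inserted or relabelled edges at }u\}\le\gamma D_t(u)-j\le\gamma(D_t(u)-j)\le\gamma m.\tag{3.1}$$

**Goal.** The learner knows the model parameters, including $\gamma$, and estimates $\boldsymbol\theta(t_0)$ up to an additive constant. We use the errors
$$\operatorname{err}_\infty(\mathbf x,\boldsymbol\theta)=\min_c\|\mathbf x-\boldsymbol\theta-c\mathbf1\|_\infty\ \ge\ \operatorname{err}_2(\mathbf x,\boldsymbol\theta)=\min_c\frac{\|\mathbf x-\boldsymbol\theta-c\mathbf1\|_2}{\sqrt n}.$$
If $\operatorname{err}_\infty\le\eta$, every normalized weight is estimated within a factor $e^{2\eta}$.

**Definition 3.1.** A cut $(S,S^c)$ with both sides nonempty is *$\gamma$-forgeable* if, for all $u$ and $t$, at most $2\lfloor\gamma D_t(u)\rfloor$ edges of $G_t^*$ at $u$ cross it. The *breakdown point* is
$$\gamma^*=\sup\big(\{0\}\cup\{\gamma\in[0,1):\text{no cut is }\gamma\text{-forgeable}\}\big).$$

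Lemma 3.5 below justifies the name. For $L=\infty$ and $M=0$, all weight vectors are identifiable under all $\gamma$-attacks exactly when no cut is $\gamma$-forgeable.

## 3.2 Previous Work

For $T=1$ and $d\ge C\log n$, the identifiability threshold is $1/4$ ([Aga+20, Theorem 2]). The algorithm of that paper tolerates $\gamma=O(\log d/\log n)$, with $\ell_1$ error $O(\sqrt{\log n/L})$. For $T>1$, [Oik22, Theorem 6.3.1] gives identifiability when the rates *sum* to less than $1/4$, and calls this bound optimal. For equal rates it reads $\gamma<1/(4T)$. Discarding all but one graph restores $1/4$ when $d\ge C\log n$. We know of no guarantee in this model beyond $1/4$.

The attack that shifts the weights on one side of a cut comes from [Aga+20]. Their cut-majority criterion concerns a learner with no information on how the corruption is spread, so it does not preclude our results. For one graph, forgeable cuts are relatives of the friendly bisections of [Fer+22] and [MSS23].

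## 3.3 Main Result

**Theorem 3.2.** *Let $\gamma\in(1/4,1)$ and $0<\varepsilon<I(\gamma)$.*

1. *If $\tau\ge e^{(I(\gamma)+\varepsilon)d}$, then whp no cut is $\gamma$-forgeable.*
2. *If $\tau\le e^{(I(\gamma)-\varepsilon)d}$ and $V_+$ is any prescribed set of $\lfloor n/2\rfloor$ items, then whp there is a $\gamma$-forgeable cut with $S\supseteq V_+$ and $|S\setminus V_+|=o(n)$.*

Forgeability is monotone in $\gamma$, so (2.2) gives the following.

**Corollary 3.3.** *If $(\log\tau)/d\to\kappa$, then in probability*
$$\gamma^*\longrightarrow\begin{cases}I^{-1}(\kappa)&\text{if }0<\kappa<1/2,\\ 1/2&\text{if }1/2\le\kappa<1,\\ 1&\text{if }\kappa>1.\end{cases}$$

**Remark 3.4.** We have $I(1/3)=1-3\cdot2^{-5/3}\approx0.055$. For $d=\log n$, an effective horizon of $n^{0.06}$ therefore defeats the rate $1/3$, while $n^{0.05}$ does not. The final jump has a simple cause: for $\kappa>1$ vertices occasionally have degree one, and their budget is then zero.

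The proof uses two lemmas.

**Lemma 3.5.**

1. *Let $L=\infty$. Suppose the same data arise by $\gamma$-attacks from a constant $\boldsymbol\theta$ on $(G_t^*)$ and from a constant $\boldsymbol\theta'$ on some sequence of graphs. If $\boldsymbol\theta'-\boldsymbol\theta\notin\mathbb R\mathbf1$, then $(G_t^*)$ has a $\gamma$-forgeable cut.*
2. *Let $L\le\infty$ and let $(S,S^c)$ be $\gamma$-forgeable. Suppose each $\boldsymbol\theta'(t)-\boldsymbol\theta(t)$ is constant on $S$ and on $S^c$. Then there are $\gamma$-attacks on $\boldsymbol\theta$ and on $\boldsymbol\theta'$ whose data have the same law given the graphs.*

*Proof.* (1) Let $S$ be the set where $\boldsymbol\theta'-\boldsymbol\theta$ is largest. Fix $(u,t)$, with truthful degree $D$, reported degree $m$ and $k$ truthful crossing edges. Suppose the first attack deletes or relabels $a$ edges at $u$ and inserts $i$. Then $a+i\le\lfloor\gamma D\rfloor$ and $m\le D+i$.

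At least $k-a$ reported labels at $u$ disagree with $\boldsymbol\theta'$. Applying (3.1) to the second attack gives $k-a\le\lfloor\gamma m\rfloor\le\lfloor\gamma D\rfloor+i$. Hence $k\le2\lfloor\gamma D\rfloor$.

(2) The crossing edges of $G_t^*$ form a bipartite graph. Split each vertex of degree $k$ in it into $\lceil k/2\rceil$ vertices of degree at most two. The result consists of paths and even cycles, whose edges we color red and blue alternately. Each original vertex $u$ then meets at most $\lfloor\gamma D_t(u)\rfloor$ edges of each color.

Under $\boldsymbol\theta$, redraw the blue labels using $\boldsymbol\theta'$. Under $\boldsymbol\theta'$, redraw the red labels using $\boldsymbol\theta$. The labels of non-crossing edges already have the same law in both cases. ∎

**Lemma 3.6.** *Let $\gamma\in(1/4,1)$ and $\varepsilon>0$, and let $D$ be the least odd integer with $D\ge(1-I)d$. Let $H_1,\dots,H_N$ be independent copies of $\mathcal G(n,p)$, where $N\ge e^{(I+\varepsilon)d}$. Call $u\in S$ exposed if, in some $H_i$, it has degree $D$ and more than $2\lfloor\gamma D\rfloor$ neighbors outside $S$. Then whp every set $S$ with $|S|\le n/2$ has at most $e^{-\varepsilon d/2}|S|$ unexposed vertices.*

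*Proof.* Put $k=2\lfloor\gamma D\rfloor+1$. Then $k\le D$, since $D$ is odd, and $D=1$ when $\gamma>1/2$. Fix $S$ of size $1\le s\le n/2$, and $U\subseteq S$ of size $m=\lfloor e^{-\varepsilon d/2}s\rfloor+1$. Uniformly in $s$ we have $m=o(n)$ and $pm=o(1)$.

Choose $Y\subseteq S^c$ of size $\lceil n/2\rceil$, and let $Y'=[n]\setminus(Y\cup U)$. Let $q$ be the probability that, in one graph, a given $u\in U$ has exactly $k$ neighbors in $Y$ and $D-k$ in $Y'$. By Stirling's formula,
$$-\frac{\log q}{d}=1-x-y+x\log2x+y\log2y+o(1),$$
where $x=\lim k/d$ and $y=\lim(D-k)/d$. For $\gamma\le1/2$ we have $(x,y)=(1-I)(2\gamma,1-2\gamma)$, and (2.2) gives $x\log2x+y\log2y=0$. For $\gamma>1/2$ we have $x=y=0$. In both cases $q=e^{-(I+o(1))d}$.

These events are independent for different $u\in U$, and independent of the edges inside $U$. A vertex for which the event holds is exposed provided it has no neighbor in $U$. If $U$ spans $Z$ edges, at least $m-2Z$ of its vertices have no neighbor in $U$. So the probability that one graph exposes no vertex of $U$ is at most
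$$\mathbb E\,e^{-q(m-2Z)}\le\exp\left(-qm+\tfrac12m^2p(e^{2q}-1)\right)\le e^{-qm/2}.$$
For all $N$ graphs it is at most $e^{-Nqm/2}\le\exp(-se^{\varepsilon d/3})$. There are at most $(2n)^s$ pairs $(S,U)$ with $|S|=s$. Since $e^{\varepsilon d/3}/\log n\to\infty$, a union bound finishes the proof. ∎

*Proof of Theorem 3.2.* (1) By Lemma 2.2(3), whp the sequence contains at least $\tau/(10\log n)\ge e^{(I+\varepsilon/2)d}$ conditionally independent graphs. By Lemma 3.6, the smaller side of every cut contains an exposed vertex. Such a cut is not forgeable.

(2) Let $\sigma_v=1$ on $V_+$ and $\sigma_v=-1$ elsewhere, and put $r=\lceil8/\varepsilon\rceil+2$. Call $(u,t)$ *fragile* if $V_+$ or its complement contains more than $2\gamma D_t(u)-r-2$ vertices of $N_t(u)$. Equivalently,
$$\Big|\sum_{v\in N_t(u)}\sigma_v\Big|>(4\gamma-1)D_t(u)-2r-4.$$
Let $B_0$ be the union of the sets $\{u\}\cup N_t(u)$ over all fragile $(u,t)$. Starting from $B_0$, repeatedly add any vertex that, at some single time, has at least $r$ neighbors in the current set. Call the final set $B$, and put $S=V_+\cup B$.

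*The budgets suffice.* If $(u,t)$ is fragile, then $u$ and its neighbors lie in $S$, and no edge at $u$ crosses. Suppose it is not fragile. If $u\in S$, its crossing neighbors lie outside $V_+$. If $u\notin S$, they lie in $V_+$, apart from fewer than $r$ in $B$. In either case there are at most $2\gamma D_t(u)-2\le2\lfloor\gamma D_t(u)\rfloor$ of them. It remains to show that $|B|=o(n)$ whp.

*The set $B_0$ is small.* Fix $\lambda\ge0$ with $e^{-(4\gamma-1)\lambda}\cosh\lambda\le1-I+\varepsilon/4$. The exponential Markov inequality bounds the probability that $(u,t)$ is fragile by
$$e^{\lambda(2r+4)}\sum_\pm\prod_{v\ne u}\left(1-p+pe^{\lambda(\pm\sigma_v-(4\gamma-1))}\right)\le Ce^{-(I-\varepsilon/4)d}.$$
To count $B_0$, it suffices to consider time $1$ and the times at which $N_t(u)$ changes. Lemma 2.2(2) and stationarity give
$$\mathbb E|B_0|\le\tau\sum_u\mathbb E\left[(1+D_1(u))(1+D_1(u)+d)\,\mathbb 1_{(u,1)\text{ fragile}}\right]\le ne^{-\varepsilon d/2}.$$
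In the last step we used the previous bound when $D_1(u)\le8d$, and (2.1) for larger degrees. Hence whp $|B_0|\le w:=\lfloor ne^{-\varepsilon d/4}\rfloor$. If $w=0$, then $B$ is empty whp, so assume $w\ge1$.

*The growth stops.* Suppose $|B_0|\le w$ and at least $w$ vertices are added. Then some set $W$ of size $2w$ contains $w$ vertices that each have $r$ simultaneous edges into $W$. These $rw$ pairs can be taken distinct, since each joins an added vertex to an earlier one. Distinct pairs evolve independently. By Lemma 2.2(1), the probability of this configuration is at most
$$\binom n{2w}2^{2w}\left[\binom{2w}r r\tau p^r\right]^w\le\left[e^2\tau(2d)^r(w/n)^{r-2}\right]^w.$$
This is $o(1)$, because $\tau\le e^d$ and $(w/n)^{r-2}\le e^{-2d}$. Therefore $|B|\le2w=o(n)$ whp. ∎

# 4 Efficient Recovery

From now on $\gamma\in(1/4,1/2)$ and $0<\varepsilon<I(\gamma)$. Define
$$\delta_\pm=\frac{e^{(I(\gamma)\pm\varepsilon)d}}{1-\alpha},\qquad\chi=1+\frac{\log n}d.$$

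## 4.1 Extreme Quantile Algorithm

Discarding extreme values and averaging is a classical idea in approximate Byzantine agreement ([Dol+86]). Its analysis through vertices with many neighbors outside a set appears in resilient consensus ([LeB+13]), including on time-varying graphs ([Wen+23]). In [ML23] a related method tolerates rates below $1/4$ in synchronization over $SO(2)$. Our algorithm belongs to this family. It trims each graph separately and then keeps the most extreme evidence over time.

Fix $\gamma_1\in(\gamma,1/2)$ with $I(\gamma_1)\le I(\gamma)+\varepsilon/4$. Put
$$\beta=(\gamma_1-\gamma)/3,\qquad h=\lceil4\log n/(\varepsilon d)\rceil.$$
Given $\mathbf x\in\mathbb R^n$, each reported edge $uv$ at time $t$ casts the *vote* $x_v+z_{uv}(t)$ for $u$. If there are $m$ such votes, let $r=\lfloor\gamma m+\beta d\rfloor+1$. Let $Q^+_{u,t}(\mathbf x)$ and $Q^-_{u,t}(\mathbf x)$ be the $r$-th largest and the $r$-th smallest vote. If $r>m$, set $Q^\pm_{u,t}=\mp\infty$. For a set $\mathcal W$ of times, define
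$$(F_+\mathbf x)_u=\max\Big\{x_u,\max_{t\in\mathcal W}Q^+_{u,t}(\mathbf x)\Big\},\qquad(F_-\mathbf x)_u=\min\Big\{x_u,\min_{t\in\mathcal W}Q^-_{u,t}(\mathbf x)\Big\}.$$

> **Algorithm 1: Extreme Quantile Algorithm.**
>
> **Input:** The reported graphs and labels, a time $t_0$ and an integer $R$.
> **Output:** An estimate $\mathbf x$ of $\boldsymbol\theta(t_0)$.
>
> 1. Take $\lfloor\delta_+\rfloor$ consecutive times containing $t_0$. Let $\mathcal W$ consist of every $g$-th one, with $g$ as in Lemma 2.2.
> 2. Clip the labels to $[-\log b,\log b]$ and set $\mathbf x=\mathbf0$.
> 3. Repeat $R$ times: $\mathbf x\leftarrow\frac12\left(F_+^h\mathbf x+F_-^h\mathbf x\right)$.

With linear time selection, the algorithm makes $O(R\chi)$ linear time passes over the data.

## 4.2 Main Result

**Theorem 4.1.** *Suppose $T\ge\delta_+$ and $\boldsymbol\theta\in\Theta(b,M)$. Then whp, simultaneously for all $\gamma$-attacks, the output of Algorithm 1 satisfies*
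$$\operatorname{err}_\infty(\mathbf x,\boldsymbol\theta(t_0))\le C\chi\left(\sqrt{\chi/L}+M\delta_+\right)+2^{-R}\log b.$$

**Remark 4.2.** For $d\ge\log n$ and $R\ge\log_2L$, the error is $O(L^{-1/2}+M\delta_+)$, with no factor $\log n$. For $L=\infty$ and $M=0$ the error tends to zero geometrically, even when every single graph is disconnected.

Put $\eta_0=C_1\sqrt{\chi/L}$ and $\eta=\eta_0+M\delta_+$. Call a truthful edge *noisy* if its clipped truthful label differs from $\theta_u(t)-\theta_v(t)$ by more than $\eta_0$. Call a reported edge *good* if it is truthful, untouched and not noisy. The label of a good edge at a time in $\mathcal W$ is within $\eta$ of $\theta_u(t_0)-\theta_v(t_0)$.

**Lemma 4.3.** *If $C_1$ is large enough, then whp the following hold for all $\gamma$-attacks. Here $r$ is the rank used at $(u,t)$.*

1. *For every $u$ and every $t\in\mathcal W$, fewer than $r$ reported edges at $u$ are not good.*
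2. *If $|S|\le n/2$, then all but at most $e^{-\varepsilon d/4}|S|$ vertices $u\in S$ have, at some $t\in\mathcal W$, at least $r$ good edges leaving $S$.*

*Proof.* The logit is $4b$-Lipschitz on $[\frac1{1+b},\frac b{1+b}]$. By Hoeffding's inequality, an edge is noisy with probability at most $2\exp(-C_1^2\chi/(8b^2))$. For large $C_1$, (2.1) shows that a given $(u,t)$ has more than $\beta d$ noisy edges with probability at most $e^{-2\chi d}=(ne^d)^{-2}$. Since $|\mathcal W|\le e^d$, whp this happens for no $u$ and no $t\in\mathcal W$. Together with (3.1), this proves (1).

By Lemma 2.2(3), whp $\mathcal W$ contains at least
$$e^{(I(\gamma)+\varepsilon)d}/(10\log n)\ge e^{(I(\gamma_1)+\varepsilon/2)d}$$
conditionally independent graphs. Apply Lemma 3.6 with $\gamma_1$ and $\varepsilon/2$. At some time, an exposed vertex has truthful degree $D\ge d/2$ and $k>2\gamma_1D-1$ neighbors outside $S$.

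Suppose that $a$ of its edges are deleted or relabelled and $i$ are inserted, so that $a+i\le\gamma D$ and $m\le D+i$. At least $k-a-\beta d$ good edges leave $S$, and
$$(k-a-\beta d)-(\gamma m+\beta d)\ge k-2\gamma D-2\beta d>\beta d-1>0.$$
This proves (2). ∎

*Proof of Theorem 4.1.* Work on the event of Lemma 4.3, and consider one repetition of step 3, started from $\mathbf x$. Put $\mathbf f^j=F_+^j\mathbf x-\boldsymbol\theta(t_0)$ and $\mathbf f=\mathbf f^0$. Let $\mu$ be a median of the coordinates of $\mathbf f$.

By Lemma 4.3(1), the $r$ largest votes always include one from a good edge. Hence $\max\mathbf f^{j+1}\le\max\mathbf f^j+\eta$.

Next let $S_j=\{u:f^j_u<\mu-j\eta\}$. Then $|S_0|\le n/2$, and $S_{j+1}\subseteq S_j$ because $F_+$ never lowers a coordinate. If $u\in S_j$ has $r$ good edges leaving $S_j$ at some time in $\mathcal W$, then $f_u^{j+1}\ge\mu-(j+1)\eta$. Lemma 4.3(2) therefore gives $|S_{j+1}|\le e^{-\varepsilon d/4}|S_j|$, so $S_h$ is empty. Coordinatewise,
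$$\mu-h\eta\le F_+^h\mathbf x-\boldsymbol\theta(t_0)\le\max\mathbf f+h\eta.$$
By symmetry,
$$\min\mathbf f-h\eta\le F_-^h\mathbf x-\boldsymbol\theta(t_0)\le\mu+h\eta.$$
Averaging, the new error vector has oscillation at most $\frac12\operatorname{osc}(\mathbf f)+2h\eta$. After $R$ repetitions the oscillation is at most $2^{-R}\log b+4h\eta$. Since $h=O(\chi)$, the theorem follows. ∎

# 5 The Minimax Lower Bound

## 5.1 Problem Setup

In Theorem 3.2(2) the forgeable cut depends on the graphs, and so does the competing weight vector. A learner might hope to reject it, since the true weights were fixed first. Using a fixed bisection does not remove this objection. At $d=2\log n$, a single graph is expected to violate its forgeability at $n^{1-2I+o(1)}$ vertices. We show that the threshold is nevertheless unchanged.

## 5.2 Main Result

**Theorem 5.1.** *Let $d\ge2\log n$ and $L\le\infty$. There is a constant $c>0$ such that the following hold for every $t_0$ and every estimator $\mathbf x$.*

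1. *If $\tau\le e^{(I(\gamma)-\varepsilon)d}$, there are a deterministic $\boldsymbol\theta\in\Theta(b,0)$ and a $\gamma$-attack for which $\operatorname{err}_2(\mathbf x,\boldsymbol\theta)\ge c$ with probability at least $1/2-o(1)$.*
2. *For every $T$, there are a deterministic $\boldsymbol\theta\in\Theta(b,M)$ and a $\gamma$-attack for which $\operatorname{err}_2(\mathbf x,\boldsymbol\theta(t_0))\ge c\min\{1,M\delta_-\}$ with probability at least $1/2-o(1)$.*

**Remark 5.2.** For $d\ge2\log n$, $L=\infty$ and a long enough horizon, Theorems 4.1 and 5.1 show that the optimal tracking error has order
$$\min\left\{1,\ \frac{M\,e^{(I(\gamma)+o(1))d}}{1-\alpha}\right\}.$$

The key ingredient is proved in Appendix A.

**Proposition 5.3.** *Let $d\ge2\log n$ and $\tau\le e^{(I(\gamma)-\varepsilon)d}$. There are an integer $K=K(\gamma,\varepsilon)$ and random vectors $\mathbf X,\mathbf X'\in\{1,\dots,2K+1\}^n$, defined jointly with $(G_t^*)$, such that:*

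1. *$\mathbf X$ is independent of $(G_t^*)$, and so is $\mathbf X'$;*
2. *$\boldsymbol\sigma=\mathbf X'-\mathbf X$ lies in $\{-1,1\}^n$;*
3. *whp $|\sum_v\sigma_v|\le n/2$ and the cut defined by $\boldsymbol\sigma$ is $\gamma$-forgeable.*

*Proof of Theorem 5.1.* For (1), take $\varphi\equiv1$ and $\Delta=(\log b)/(2K)$, and apply the proposition to the whole sequence. For (2), we may assume $M>0$. Take
$$\varphi(t)=\max\{0,1-|t-t_0|/\delta_-\},\qquad\Delta=\min\{\log b,M\delta_-\}/(2K),$$
and apply the proposition, with $\varepsilon/2$, to the times where $\varphi>0$. Their effective horizon is at most $1+2e^{(I-\varepsilon)d}\le e^{(I-\varepsilon/2)d}$.

In both cases $\boldsymbol\theta(t)=\Delta\varphi(t)\mathbf X$ and $\boldsymbol\theta'(t)=\Delta\varphi(t)\mathbf X'$ belong to the required class. They coincide where $\varphi=0$, so no corruption is needed at those times.

Consider two experiments. In the first the truth is $\boldsymbol\theta$, and the adversary samples $\mathbf X'$ from its conditional law given $\mathbf X$ and the graphs. In the second the roles are exchanged. The triple $(\mathbf X,\mathbf X',(G_t^*))$ has the same law in both. On the event in Proposition 5.3(3), the adversary uses Lemma 3.5(2), so the data have the same conditional law given this triple. Otherwise it does nothing.

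On that event $\operatorname{err}_2(\boldsymbol\theta(t_0),\boldsymbol\theta'(t_0))\ge\sqrt3\Delta/2$. By the triangle inequality, the probabilities of an error of at least $\Delta/3$ in the two experiments sum to at least $1-o(1)$. Hence one of them is at least $1/2-o(1)$. In that experiment the true weights are independent of the graphs, so averaging over them yields a deterministic trajectory with the same bound. ∎

# 6 Conclusion

## 6.1 Summary

Renewing the adversary's budget at every time does not make corruption accumulate. A rate $\gamma>1/4$ is overcome once the comparison graph has been refreshed $e^{(I(\gamma)+o(1))d}$ times, and not earlier. For $\gamma<1/2$ a fast algorithm attains this threshold.

## 6.2 Future Work

- Theorem 5.1 assumes $d\ge2\log n$. For smaller degrees we prove only the failure of identifiability. Can a learner then benefit from the weights being bounded and fixed in advance?
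- What is the order of the factor $e^{o(d)}$ in the threshold?
- Our attacks use the future graphs, as the model permits. What is the breakdown point against an online adversary?

# Appendix A Technical Tools

We prove Proposition 5.3. The coordinates are sampled in rounds, and a neighborhood that becomes unbalanced is treated specially from then on. This pattern comes from Beck's algorithm for the local lemma ([Bec91]). The additional difficulty here is that the treatment must leave the laws of both $\mathbf X$ and $\mathbf X'$ exactly unchanged.

Choose $\gamma_0\in(1/4,\gamma)$ with $I(\gamma_0)\ge I(\gamma)-\varepsilon/2$, and put $a=4\gamma_0-1$. By the Chernoff bound for the lower tail, there is $\rho>0$ with
$$\mathbb P[\operatorname{Bin}(n-1,p)\le\rho d]\le e^{-(1-\varepsilon/2)d}.$$
In this appendix let $\beta=(\gamma-\gamma_0)\rho/2$. By (2.1), we can fix an integer $K$ such that every binomial variable $Z$ satisfies
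$$\mathbb EZ\le2d/K\quad\Longrightarrow\quad\mathbb P[Z\ge\beta d]\le e^{-2d}.\tag{A.1}$$
Fix $Q$ with $(Q+1)e^{-Q/(4K)}\le1/K$. Partition $[n]$ into sets $V_1,\dots,V_K$ of size at most $2n/K$.

## A.1 Two ways of sampling coordinates

Let $\nu$ be uniform on $\{2,4,\dots,2K\}$. Let $\nu'$ be the law of $X+\sigma$, where $X\sim\nu$ and $\sigma$ is an independent uniform sign. To sample a *single* vertex $v$, draw $(X_v,\sigma_v)$ in this way. We always set $X_v'=X_v+\sigma_v$.

To sample a *couple* $(u,v)$, draw $X_u,X_v\sim\nu$ and a uniform sign $\sigma_u$ independently. If $X_u'\notin\{1,2K+1\}$, set $\sigma_v=-\sigma_u$. Otherwise let $\sigma_v$ be a fresh uniform sign. The couple *fails* if $\sigma_u=\sigma_v$.

**Lemma A.1.** *For a couple, $(X_u,X_v)\sim\nu\otimes\nu$ and $(X_u',X_v')\sim\nu'\otimes\nu'$. Each sign is uniform, the failure probability is $1/(2K)$, and $\mathbb Ee^{\lambda(\sigma_u+\sigma_v)}\le\cosh^2\lambda$ for all real $\lambda$.*

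*Proof.* A value of $X_u'$ other than $1$ and $2K+1$ arises equally often from both signs. Hence $\sigma_v$ is uniform given any value of $X_u'$. Since $X_v$ is independent of $(X_u',\sigma_v)$, the claims about the laws follow.

The two extreme values have total probability $1/K$, so $\sigma_u+\sigma_v$ equals each of $\pm2$ with probability $1/(4K)$. Its moment generating function is $1+(\cosh2\lambda-1)/(2K)\le\cosh^2\lambda$. ∎

## A.2 Structure of the neighborhoods

Divide time into *epochs* of length $\ell=\max\{1,\lfloor1/(K(1-\alpha))\rfloor\}$, the last possibly shorter. The first time of an epoch is its *checkpoint*. We have
$$(\ell-1)(1-\alpha)\le1/K,\qquad\ell(1-\alpha)\ge1/(2K).$$
Thus there are $J\le2K\tau$ checkpoints. Since $d\ge2\log n$ and $I<1/2$,
$$nJ\le2Ke^{(1-\varepsilon)d}.\tag{A.2}$$

A *star* $c=(u,j)$ is a vertex together with a checkpoint, and $N_c$ is the corresponding neighborhood. A *spell* is a pair of vertices together with a maximal interval of checkpoints at which that pair is an edge. It is *long* if the interval has more than $Q$ checkpoints.

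**Lemma A.2.** *Whp every star $c=(u,j)$ has the following properties.*

1. $\rho d\le|N_c|\le8d$.
2. *At most $\beta d$ pairs at $u$ change state within epoch $j$.*
3. *At most $\beta d$ edges of the star are in long spells.*
4. *$|N_c\cap V_r|\le\beta d$ for every $r$.*

*Proof.* Property (1) fails with probability at most $2e^{-(1-\varepsilon/2)d}$, by the choice of $\rho$ and (2.1).

A pair changes state within an epoch with probability at most $2p(1-\alpha)(\ell-1)\le2p/K$. An edge at one checkpoint is present at the next with probability at most $\alpha^\ell+p\le e^{-1/(4K)}$. So a pair is in a long spell at checkpoint $j$ with probability at most $(Q+1)pe^{-Q/(4K)}\le p/K$.

Therefore (A.1) applies to the counts in (2), (3) and (4). A union bound using (A.2) completes the proof. ∎

For a vertex $u$ and an interval $\mathcal J$ of at most $Q$ checkpoints, define the *atom*
$$A(u,\mathcal J)=\{v:(\{u,v\},\mathcal J)\text{ is a spell}\},$$
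and call $u$ its *center*. Atoms with different indices are regarded as different. There are at most $nJQ$ of them. Apart from long spells, $N_{(u,j)}$ is the disjoint union of the at most $Q^2$ atoms $A(u,\mathcal J)$ with $j\in\mathcal J$. We call these the atoms of the star.

**Lemma A.3.** *Let $w=ne^{-\varepsilon d/4}$ and $s=\lceil8/\varepsilon\rceil+1$. Whp, every family of at most $w$ atoms can be made pairwise disjoint by deleting at most $6s$ vertices from each.*

*Proof.* It suffices to show that every family of $m$ atoms, $1\le m\le w$, has a member that shares at most $6s$ vertices with the rest. We can then trim that member, set it aside and continue.

Any $k$ distinct prescribed spells all occur with probability at most $p^k$. Indeed, different pairs are independent, and different spells of one pair must start at different checkpoints. Given the past, a spell starts at a given checkpoint with probability at most $p$.

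Fix the indices of $m$ atoms, and suppose that each atom shares more than $6s$ vertices. Then there are at least $6sm$ incidences $(A,v)$ in which $v$ belongs to $A$ and to another member. There are two cases.

- In at least $3sm$ incidences, $v$ is the center of a member. A spell accounts for at most two incidences, so $sm$ of them come from distinct spells. This has probability at most $\binom{m^2}{sm}p^{sm}$.
- In at least $3sm$ incidences, $v$ is not such a center. These incidences come from distinct spells. A vertex with $k\ge2$ incidences yields $\lfloor k/2\rfloor\ge k/3$ disjoint pairs of them. We obtain $sm$ triples $(v,A,A')$ involving $2sm$ distinct spells. This has probability at most $\binom{nm^2}{sm}p^{2sm}$.

Both bounds are at most $(ed^2m/n)^{sm}$. Summing over all families gives at most
$$2\sum_{1\le m\le w}\left[eJQ\,(ed^2)^s(m/n)^{s-1}\right]^m.$$
This is $o(1)$, because $J\le e^d$ and $(m/n)^{s-1}\le e^{-2d}$. ∎

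## A.3 The coupling

*Proof of Proposition 5.3.* Given the graphs, we sample the coordinates in $V_r$ in round $r=1,\dots,K$. For a star $c$, let $\Sigma_c(r)$ be the sum of $\sigma_v$ over $N_c\cap(V_1\cup\dots\cup V_r)$. The star becomes *hot* after the first round with $|\Sigma_c(r)|\ge a|N_c|$, and then stays hot.

At the start of round $r$, collect the atoms of all hot stars. If possible, make them disjoint by deleting at most $6s$ vertices from each. Within each trimmed atom, group the vertices of $V_r$ into couples, leaving at most one over. If the trimming is impossible, form no couples. Make these choices by a fixed rule. Then sample all couples, and all remaining vertices of $V_r$ as singles, independently.

*Marginals.* Condition on the graphs and on all earlier rounds. By Lemma A.1, the new coordinates of $\mathbf X$ are independent with law $\nu$, whichever couples were formed. Likewise the new coordinates of $\mathbf X'$ are independent with law $\nu'$. So, given the graphs, $\mathbf X\sim\nu^{\otimes n}$ and $\mathbf X'\sim(\nu')^{\otimes n}$. This proves (1), and (2) holds by construction.

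*Few stars become hot.* Let $N$ be any set determined by the graphs. Applying Lemma A.1 round by round gives
$$\mathbb E\Big[\exp\Big(\lambda\sum_{v\in N}\sigma_v\Big)\ \Big|\ (G_t^*)\Big]\le(\cosh\lambda)^{|N|}.\tag{A.3}$$
Taking $N=[n]$ shows that $|\sum_v\sigma_v|\le n/2$ whp.

By (A.3) and Definition 2.1, a star $c$ ever becomes hot with conditional probability at most $2K(1-I(\gamma_0))^{|N_c|}$. The expectation of this bound is
$$2K(1-pI(\gamma_0))^{n-1}=O\big(e^{-(I(\gamma)-\varepsilon/2)d}\big).$$
Hence the expected number of atoms ever collected is $O(ne^{-\varepsilon d/2})=o(w)$. By Markov's inequality and Lemma A.3, whp the trimming is possible in every round.

*Few couples fail.* Condition on graphs satisfying Lemma A.2. At most $4d$ couples lie inside a given $N_c$, and each fails with probability $1/(2K)$ given everything sampled before it. The number of failures is therefore dominated by $\operatorname{Bin}(\lfloor4d\rfloor,1/(2K))$. By (A.1) and (A.2), whp every $N_c$ contains at most $\beta d$ failed couples.

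*Every neighborhood stays balanced.* Work on all the events above. A star that never becomes hot has $|\Sigma_c(K)|<a|N_c|$. If $c$ becomes hot after round $r$, then $|\Sigma_c(r)|\le a|N_c|+\beta d$ by Lemma A.2(4).

In later rounds, the vertices of $N_c$ are grouped into couples inside $N_c$, with two kinds of exception. At most $\beta d$ vertices belong to long spells, and at most $KQ^2(6s+1)$ are trimmed or left over. A couple contributes zero unless it fails, so the couples contribute at most $2\beta d$ in absolute value. In all cases,
$$|\Sigma_c(K)|\le a|N_c|+5\beta d.$$

Finally, let $t$ be any time in the epoch of $c=(u,j)$. Lemma A.2 gives $|N_t(u)\triangle N_c|\le\beta d$ and $4(\gamma-\gamma_0)|N_c|\ge8\beta d$. Therefore
$$\Big|\sum_{v\in N_t(u)}\sigma_v\Big|\le a|N_c|+6\beta d\le(4\gamma-1)|N_c|-2\beta d\le(4\gamma-1)D_t(u)-4.$$
Each sign thus occurs at most $2\gamma D_t(u)-2\le2\lfloor\gamma D_t(u)\rfloor$ times in $N_t(u)$. The cut is $\gamma$-forgeable, which proves (3). ∎
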